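# THE PRICE OF BYZANTINE CLIENTS RELATIVE TO DROPOUTS IN VERTICAL FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In horizontal federated learning (FL) with an honest majority, Byzantine clients are only a constant factor more harmful to the model parameters than clients that drop out. We show that this fails in vertical FL, and we determine the optimal factor. Consider $\ell_2$-regularized linear models with $R$ regular and $B$ Byzantine clients. For the objective gap of ridge regression, the factor is $\Theta(\min\{B,R^2\})$ relative to a known bound on the dropout error, and $\Theta(\min\{B,R\}^2)$ when no bound is known. For the squared parameter error under convex losses, the factors are the square roots of these. The lower bounds hold for all protocols and use 0/1 features. The matching algorithms upload the local feature matrices and search over subsets of clients. For the objective gap with $B=\Omega(R)$, a polynomial-size semidefinite relaxation or isolated training replaces the search.

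***Index Terms*—** Vertical federated learning, Byzantine-resilience, lower bounds, client dropouts, semidefinite programming

## 1. INTRODUCTION

In vertical federated learning (FL), clients hold different features of the same samples, and each trains its own block of a joint model. Some clients may be Byzantine and send arbitrary messages. Yuan, Wu and Ling [1] proposed that the goal should then be the model trained on the features of the regular clients. For $N$ samples and $B$ Byzantine clients, their dual subgradient method reaches squared parameter error $O(B^2N)$, with the other problem constants fixed.

This guarantee does not recognize easy data. In ridge regression with mutually orthogonal feature blocks, for example, each client can compute its optimal block alone. A natural target for improvement is the *dropout error*: the smallest worst-case error of a model from which any $B$ regular clients may be removed. No protocol can avoid this error, and it is $O(B^2N)$ in the setting of [1] (Section 2). In horizontal FL, the analogous parameter error is attainable up to a constant factor [2].

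This paper determines how closely the dropout error can be approached in vertical FL. With $R\ge2$ regular and $B\ge1$ Byzantine clients, the optimal factors are as follows.

| Error measure | Bound on the dropout error given | No bound given |
|---|---|---|
| Objective gap, squared loss | $\Theta(\min\{B,R^2\})$ | $\Theta(\min\{B,R\}^2)$ |
| Squared parameter error, convex losses | $\Theta(\min\{\sqrt B,R\})$ | $\Theta(\min\{B,R\})$ |

Our contributions are the following.

- We prove the lower bounds for arbitrary randomized protocols. The main example is ridge regression on the incidence structure of a projective plane.
- We prove matching upper bounds with absolute constants. They need no honest majority and no bound on the norms or conditioning of the features. Given a bound on the dropout error, collaboration has a better factor than isolated training until $B$ is of order $R^2$.
- For the objective gap, we attain the optimal orders without exhaustive search when $B=\Omega(R)$. We also show that no finite factor for this measure holds over all smooth convex losses.

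**Related work.** The closest result is due to Liu, Gupta and Vaidya [2]. For horizontal problems with an honest majority, they consider the condition that deleting $B$ regular clients moves the minimizer by at most $\epsilon$. They show that it is necessary for accuracy $\epsilon$ and sufficient for accuracy $2\epsilon$. Their algorithm collects the local costs and returns the minimizer of the most stable candidate set. In vertical FL, one candidate set supplies no blocks for the regular clients outside it, so several sets must be reconciled. Training against missing features or departing clients is studied in [3–5], without Byzantine messages during training.

The reconciliation step is related to the geometry of incomplete data [6, 7]. The $O(\Delta^{1/4})$-approximation of Lee and Schulman [7] rests on a bound of that order for the radius of pairwise close points with $\Delta$ missing coordinates. The entry $\sqrt B$ above is the block form of this phenomenon, and we claim no novelty for that exponent. The objective gap is not covered by this geometry, because errors in different blocks can reinforce or cancel one another. Our relaxation follows the sum-of-squares approach to robust estimation [8], and its analysis uses conditional means as in [9].

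## 2. PROBLEM FORMULATION

**Notation.** We write $[M]=\{1,\dots,M\}$ and $(x)_+=\max\{x,0\}$. All norms are Euclidean unless marked otherwise.

**Robust vertical FL.** There are $M=R+B$ clients, of which an unknown set $\mathcal R$ of size $R$ is regular. A regular client $m$ holds $X_m=[x_{1,m},\dots,x_{N,m}]\in\mathbb R^{d_m\times N}$. We call a client *null* if $X_m=0$. For convex losses $\ell_n:\mathbb R\to\mathbb R$, a constant $\rho>0$ and a set $U$ of clients, let

$$P_U(w)=\sum_{n=1}^N\ell_n\Big(\sum_{m\in U}x_{n,m}^Tw_m\Big)+\frac\rho2\sum_{m\in U}\|w_m\|^2. \tag{1}$$

Its minimizer over the blocks in $U$ is denoted by $w^U$. The target in [1] is $w^{\mathcal R}$.

A trusted server knows $R$, $B$, $\rho$ and the losses. A protocol may use randomness and unlimited communication and computation. At its end, each regular client holds a block $\hat w_m$.

**Error measures.** We use the two measures of [1],

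$$\mathcal E^{\rm obj}_U(w)=P_U(w)-P_U(w^U),\qquad \mathcal E^{\rm par}_U(w)=\sum_{m\in U}\|w_m-w_m^U\|^2.$$

Unless stated otherwise, results on $\mathcal E^{\rm obj}$ assume the squared loss $\ell_n(z)=\frac12(z-y_n)^2$. Statements without a superscript apply to both measures.

**Dropout error.** For a set $S$ of $R$ clients, define

$$D(S)=\min_c\ \max_{U\subseteq S,\ |S\setminus U|\le B}\mathcal E_U(c). \tag{2}$$

The minimum is attained because $\mathcal E_S$ is coercive in the blocks of $S$. We fix a minimizer $c^S$ that vanishes outside $S$.

**Lemma 1.** *Fix a protocol and features $\{X_m\}_{m\in S}$ with $|S|=R$. After at most $B$ of these clients are replaced by null clients, some attack forces expected error at least $D(S)$.*

*Proof.* Add $B$ null clients to $S$, and let all $M$ clients follow the protocol. For each $U$ in (2), this is a valid execution whose regular set consists of $U$ and $R-|U|$ of the added clients. Its expected error is at least $\mathbb E\,\mathcal E_U(\hat w)$. If these expectations are finite, convexity gives $\max_U\mathbb E\,\mathcal E_U(\hat w)\ge\max_U\mathcal E_U(\mathbb E\hat w)\ge D(S)$. □

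**Remark 1** (RELATION TO THE $B^2N$ BOUND). The condition on the penalty $\lambda$ in [1], evaluated at the unperturbed dual solution, reads $\|X_m^Tw_m^{\mathcal R}\|_\infty\le\lambda/\rho$ for $m\in\mathcal R$. For convex $L$-smooth losses it implies

$$\frac\rho2D^{\rm par}(\mathcal R)\le D^{\rm obj}(\mathcal R)\le\frac{L\lambda^2B^2N}{2\rho^2}.$$

The first inequality is strong convexity. For the second, replace the losses in $P_U$ by their tangents at the predictions of $w^{\mathcal R}$. The resulting lower bound is minimized by the blocks of $w^{\mathcal R}$. There it differs from $P_U$ by at most $\frac L2\|\sum_{m\in\mathcal R\setminus U}X_m^Tw_m^{\mathcal R}\|^2$.

The dropout error can be far smaller. It vanishes for the squared loss when $X_mX_k^T=0$ for all distinct regular clients $m,k$.

**Competitive ratios.** Let $\Gamma$ be the infimum of all $C$ such that some protocol, given any $\delta>0$, guarantees

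$$\mathbb E\,\mathcal E_{\mathcal R}(\hat w)\le C\delta\quad\text{whenever }D(\mathcal R)\le\delta.$$

Let $\Gamma_0$ be the corresponding infimum for the guarantee $\mathbb E\,\mathcal E_{\mathcal R}(\hat w)\le C\,D(\mathcal R)$, with no bound given. Both guarantees must hold for all dimensions, instances and attacks. Thus the ratios depend only on $B$ and $R$.

## 3. BYZANTINE-RESILIENT MODEL RECONCILIATION

Every client reports a feature matrix to the server. We may assume $d_m\le N$. Indeed, a client can factor $X_m=O_m\tilde X_m$, where $O_m$ has at most $N$ orthonormal columns, and work with $\tilde X_m$. Weights orthogonal to the range of $O_m$ only increase the errors.

Malformed reports are replaced by zero. The reports then define $w^U$, $D(S)$ and $c^S$ for all sets of clients, and these are the true values for subsets of $\mathcal R$. We call any set of size $R$ a *candidate*.

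### 3.1. Agreement between candidates

Let $d=\sum_md_m$, and let $\iota_m$ embed block $m$ into $\mathbb R^d$. Both error measures have the form

$$\mathcal E_U(w)=\|A_U(w-w^U)\|^2,\qquad A_Uw:=\sum_{m\in U}A_mw_m. \tag{3}$$

For the parameter error, take $A_m=\iota_m$. For the objective gap, take

$$A_mw_m=\tfrac1{\sqrt2}\big(X_m^Tw_m,\ \sqrt\rho\,\iota_mw_m\big),\qquad b=\tfrac1{\sqrt2}(y,0).$$

Then $P_U(w)=\|b-A_Uw\|^2$. With $\Pi_U$ the orthogonal projection onto the range of $A_U$, we also have

$$\mathcal E_U^{\rm obj}(w)=\|\Pi_U(b-A_Uw)\|^2. \tag{4}$$

**Lemma 2.** *Let $S$ be a candidate and $j\ge1$ an integer. If $U\subseteq S$ and $|S\setminus U|\le jB$, then $\mathcal E^{\rm obj}_U(c^S)\le(2j-1)^2D^{\rm obj}(S)$.*

*Proof.* Write $r_W=b-A_Wc^S$. Partition $S\setminus U$ into $T_1,\dots,T_j$, each of size at most $B$. Then

$$r_U=\sum_{i=1}^jr_{S\setminus T_i}-(j-1)r_S.$$

Each set $W$ indexing a residual on the right contains $U$ and is admissible in (2). Hence $\|\Pi_Ur_W\|\le\|\Pi_Wr_W\|\le\sqrt{D^{\rm obj}(S)}$. Apply $\Pi_U$ and the triangle inequality. □

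The next lemma shows that two candidates cannot hide a large disagreement through cancellation between blocks.

**Lemma 3.** *For candidates $S,S'$, let $I=S\cap S'$ and $e=\sqrt{D(S)}+\sqrt{D(S')}$. Set $\xi_m=A_m(c_m^S-c_m^{S'})$ for $m\in I$, and $\xi_m=0$ otherwise. Then*

$$\Big\|\sum_m\xi_m\Big\|\le e. \tag{5}$$

*For the objective gap, any weights $\omega_m\in[0,1]$ with $\sum_m\omega_m\le B$ also satisfy*

$$\sum_m\omega_m\|\xi_m\|^2\le36e^2. \tag{6}$$

*Proof.* By (3), every $U\subseteq I$ satisfies

$$\Big\|\sum_{m\in U}\xi_m\Big\|\le\sqrt{\mathcal E_U(c^S)}+\sqrt{\mathcal E_U(c^{S'})}.$$

Since $|S\setminus I|=|S'\setminus I|\le B$, the choice $U=I$ gives (5). For the objective gap, Lemma 2 with $j=2$ bounds the right side by $3e$ whenever $|I\setminus U|\le B$.

Take $J\subseteq I$ with $|J|\le B$, and split it into $J^+$ and $J^-$ by independent uniform signs. Then

$$\sum_{m\in J}\|\xi_m\|^2=\mathbb E\Big\|\sum_{m\in I\setminus J^-}\xi_m-\sum_{m\in I\setminus J^+}\xi_m\Big\|^2\le36e^2.$$

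The left side of (6) is at most the sum of the $B$ largest values of $\|\xi_m\|^2$, so (6) follows. □

### 3.2. Reconciliation rules

We consider three rules.

- **Minimax rule.** Given $\delta$, let $\mathcal F$ be the family of candidates with $D(S)\le\delta$. Choose $\hat w$ to minimize $\max_{S\in\mathcal F}\|A_S(w-c^S)\|^2$.
- **Greedy rule.** Order the candidates by nondecreasing $D(S)$. Set $\hat w_m=c_m^S$ for the first candidate $S$ that contains $m$.
- **Isolated training.** Set $\hat w_m=w_m^{\{m\}}$. This needs no communication.

The first two rules enumerate subsets of clients, as does the algorithm of [2].

### 3.3. Semidefinite relaxation

For the objective gap, we replace membership in $\mathcal F$ by polynomial equations. For $a=(a_0,\dots,a_M)$ and $c,v\in\mathbb R^d$, define

$$Q(v)=\Big\|\sum_mA_mv_m\Big\|^2+\sum_m\|A_mv_m\|^2,$$

$$F_c(a,v)=\sum_m\Big\langle2a_0(b-A_mc_m)-\sum_{k\in[M]\setminus\{m\}}a_kA_kc_k,\ A_mv_m\Big\rangle.$$

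For $s\in\mathbb R^M$, let $s\circ v=(s_mv_m)_m$ and $s\circ a=(a_0,s_1a_1,\dots,s_Ma_M)$. Given $\delta$, set

$$\eta=(2\lceil R/B\rceil-1)\sqrt\delta,\qquad\Lambda=616\eta^2,$$

$$\Lambda'=M+2\Lambda+2(\|b\|^2+\delta)/\rho+\sum_m\|A_m\|_F^2.$$

The unknown vector $x$ lists the entries of $s\in\mathbb R^M$, $c\in\mathbb R^d$, $t=(t_0,\dots,t_M)$, a square matrix $Z$ of order $M+1+d$, and one slack variable. The equations are

$$s_m^2=s_m\ \ (m\in[M]),\qquad\|t\|^2=\Lambda,\qquad\|x\|^2=\Lambda', \tag{7}$$

$$\sum_{i=0}^Mt_i^2a_i^2+\tfrac12Q(s\circ v)-2F_c(s\circ a,s\circ v)=\|Z(a,v)\|^2. \tag{8}$$

In (8), $Z$ multiplies the stacked vector $(a,v)$, and we equate the coefficients of two quadratic forms in $(a,v)$. This gives polynomially many equations of degree at most three in $x$.

**Lemma 4.** *If $D^{\rm obj}(\mathcal R)\le\delta$, then (7)–(8) have a solution in which $s$ is the indicator of $\mathcal R$ and $c=c^{\mathcal R}$.*

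*Proof.* Restrict all client indices to $\mathcal R$, and write $r_U=b-A_Uc$. Lemma 2 gives $\|\Pi_Ur_U\|\le\eta$ for every $U\subseteq\mathcal R$. For a uniformly random subset $U$, we have $\mathbb E\|A_Uv\|^2=Q(v)/4$ and

$$G(a,v):=\sum_{k\ne m}a_k\langle A_kc_k,A_mv_m\rangle=4\,\mathbb E\Big\langle\sum_{k\notin U}a_kA_kc_k,\ A_Uv\Big\rangle.$$

Let $a$ be a sign vector, and put $T^\pm=\{k\notin U:a_k=\pm1\}$. The sum inside the last inner product is $r_{U\cup T^-}-r_{U\cup T^+}$. Its projection by $\Pi_U$ has norm at most $2\eta$. Therefore $|G(a,v)|\le4\eta\sqrt{Q(v)}$. Since

$$F_c(a,v)=2a_0\big[\langle r_{\mathcal R},A_{\mathcal R}v\rangle+G(\mathbb 1,v)\big]-G(a,v),$$

we obtain $|F_c(a,v)|\le14\eta\sqrt{Q(v)}$.

The form $Q$ is positive definite. Hence $H(a)=\max_v\{2F_c(a,v)-Q(v)/2\}$ is a positive semidefinite quadratic form, and it is at most $392\eta^2$ on sign vectors.

We use Nesterov's $\pi/2$ theorem [10] in its dual form. For every positive semidefinite quadratic form $H$, there are numbers $t_i$ such that

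$$H(a)\le\sum_it_i^2a_i^2\ \text{ for all real }a,\qquad\sum_it_i^2\le\frac\pi2\max_{a_i=\pm1}H(a).$$

Here the last bound is less than $\Lambda$. Set $t_m=0$ for $m\in[M]\setminus\mathcal R$, and enlarge $t_0^2$ until $\|t\|^2=\Lambda$. The left side of (8) is now positive semidefinite, so $Z$ exists.

Taking traces in (8) gives $\|Z\|_F^2\le\Lambda+\sum_m\|A_m\|_F^2$. Moreover, $\frac\rho2\|c\|^2\le P_{\mathcal R}(c)\le\|b\|^2+\delta$. The slack variable can therefore be chosen to satisfy (7). □

Let $\mathcal K$ be the set of linear functionals $\tilde{\mathbb E}$ on polynomials in $x$ of degree at most ten such that:

- $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}g^2\ge0$ whenever $\deg g\le5$;
- $\tilde{\mathbb E}[gh]=0$ whenever $h=0$ is one of the equations (7)–(8) and $\deg(gh)\le10$.

This set is closed and convex. It is also bounded, since the identities $\tilde{\mathbb E}\|x\|^{2i}=(\Lambda')^i$ for $i\le5$ bound the diagonal of the positive semidefinite moment matrix. Define

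$$\phi(w)=\max_{\tilde{\mathbb E}\in\mathcal K}\tilde{\mathbb E}\Big\|\sum_ms_mA_m(c_m-w_m)\Big\|^2. \tag{9}$$

The **relaxed rule** returns any $\hat w$ with $\phi(\hat w)\le\inf\phi+\Lambda$. The function $\phi$ is convex. Its value and a subgradient are obtained from a semidefinite program of size polynomial in $M$ and $N$.

**Algorithm 1** Byzantine-Resilient Model Reconciliation

```
Central server:
  Collect the feature matrices; replace malformed ones by zero.
  If a bound δ is given, apply the minimax or the relaxed rule.
  Otherwise, apply the greedy rule.
  Return block m of the result to client m.

Regular client m:
  Report X_m and adopt the returned block.
```

## 4. PERFORMANCE ANALYSIS

**Proof highlights.** Minimax duality lets us assume that the regular set is drawn from a known distribution. Each client then averages its block over the candidates containing it. A client that is regular with probability $p_m$ amplifies disagreements by $1/p_m$. However, it belongs to two independent candidates only with probability $p_m^2$, and the two effects cancel in mean square.

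All proofs finish with the following consequence of (3):

$$\sqrt{\mathcal E_{\mathcal R}(\hat w)}\le\|A_{\mathcal R}(\hat w-c^{\mathcal R})\|+\sqrt{D(\mathcal R)}. \tag{10}$$

**Theoretical results.** We begin with the rules of Section 3.2, each run for the error measure in question.

**Theorem 1.** *Assume the squared loss for $\mathcal E^{\rm obj}$ and convex losses for $\mathcal E^{\rm par}$. The following hold under every attack.*

*(a) If $D(\mathcal R)\le\delta$, the minimax rule gives $\mathcal E^{\rm obj}_{\mathcal R}(\hat w)\le225B\delta$ and $\mathcal E^{\rm par}_{\mathcal R}(\hat w)\le9\sqrt B\,\delta$, respectively.*

*(b) The greedy rule gives errors at most $225B^2D^{\rm obj}(\mathcal R)$ and $15B\,D^{\rm par}(\mathcal R)$, respectively.*

*(c) If $B\ge R-1$, isolated training gives errors at most $(1+R)^2D^{\rm obj}(\mathcal R)$ and $(1+\sqrt R)^2D^{\rm par}(\mathcal R)$, respectively.*

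*Proof.* (a) We have $\mathcal R\in\mathcal F$. By the minimax theorem [11], it suffices to bound $\inf_w\mathbb E\|A_S(w-c^S)\|^2$ for an arbitrary distribution of $S$ on $\mathcal F$.

Let $p_m=\Pr(m\in S)$, so that $\sum_m(1-p_m)=B$. Omit the clients with $p_m=0$, and choose $w_m=\mathbb E[c_m^S\mid m\in S]$. Let $S'$ be an independent copy of $S$, with $I$ and $\xi_m$ as in Lemma 3. Here $e\le2\sqrt\delta$, and

$$A_S(c^S-w)=\mathbb E_{S'}\sum_m\frac{\xi_m}{p_m}. \tag{11}$$

For the objective gap, write $1/p_m=1+(1-p_m)/p_m$. Apply (5), Cauchy–Schwarz, and (6) with $\omega_m=1-p_m$ to get

$$\Big\|\sum_m\frac{\xi_m}{p_m}\Big\|\le2\sqrt\delta+12\sqrt\delta\,\Big(\sum_{m\in I}\frac{1-p_m}{p_m^2}\Big)^{1/2}.$$

Since $\Pr(m\in I)=p_m^2$, the sum in parentheses has expectation at most $B$. By the inequalities of Jensen and Minkowski, the root mean square of (11) is at most $(2+12\sqrt B)\sqrt\delta$. Then (10) bounds the error by $(3+12\sqrt B)^2\delta\le225B\delta$.

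For the parameter error, let $V_m=\mathbb E[\|c_m^S-w_m\|^2\mid m\in S]$, so that $\mathbb E\|\xi_m\|^2=2p_m^2V_m$. The vectors $\xi_m$ are orthogonal and vanish outside $I$. Hence (5) gives both $\sum_mp_m^2V_m\le2\delta$ and $V_m\le2\delta$. Consequently,

$$\begin{aligned}\mathbb E\|A_S(w-c^S)\|^2&=\sum_mp_m^2V_m+\sum_mp_m(1-p_m)V_m\\&\le2\delta+\Big(\sum_mp_m^2V_m\Big)^{1/2}\Big(\sum_m(1-p_m)^2V_m\Big)^{1/2}\\&\le2\delta(1+\sqrt B)\le4\sqrt B\,\delta.\end{aligned}$$

Now (10) gives $9\sqrt B\,\delta$.

(b) Let $\epsilon=\sqrt{D(\mathcal R)}$. Every candidate used for a regular block has dropout error at most $\epsilon^2$. The first candidate supplies all but at most $B$ regular blocks. By (5), their joint contribution to $A_{\mathcal R}(\hat w-c^{\mathcal R})$ has norm at most $2\epsilon$.

For the objective gap, each remaining block contributes norm at most $12\epsilon$, by (6). For the parameter error, each contributes at most $2\epsilon$, and the contributions are orthogonal. Thus (10) gives $(3+12B)^2\epsilon^2$ and $(1+2\sqrt{B+1})^2\epsilon^2$, which imply the claims.

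(c) Singletons are admissible in (2), so $\|A_m(\hat w_m-c_m^{\mathcal R})\|\le\sqrt{D(\mathcal R)}$ for each regular $m$. Sum these bounds, using orthogonality for the parameter error, and apply (10). □

**Theorem 2.** *For the squared loss, if $D^{\rm obj}(\mathcal R)\le\delta$, then under every attack the relaxed rule gives*

$$\mathcal E^{\rm obj}_{\mathcal R}(\hat w)\le2000\,(2\lceil R/B\rceil-1)^2M\delta.$$

*In particular, the error is $O(B\delta)$ if $B\ge\alpha R$ for a fixed $\alpha>0$.*

*Proof.* We show that $\inf\phi\le2\Lambda M$. Since $\mathcal K$ is nonempty, compact and convex, the minimax theorem [11] allows us to fix $\tilde{\mathbb E}\in\mathcal K$ before choosing $w$.

*Step 1: two copies of the equations.* Let $x'$ be a second copy of $x$, and let $\tilde{\mathbb E}'$ be the same functional acting on $x'$. The product $\tilde{\mathbb E}\tilde{\mathbb E}'$ is nonnegative on squares of polynomials of degree at most five in each copy. This is because its moment matrix is a tensor product of positive semidefinite matrices.

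Write $\equiv$ for equality modulo multiples of the two systems of equations, with degree at most seven in each copy. Set

$$\sigma_m=s_ms_m',\qquad v_m=\sigma_m(c_m-c_m'),\qquad a=(1,\sigma_1,\dots,\sigma_M).$$

Then $s\circ a\equiv s'\circ a\equiv a$ and $s\circ v\equiv s'\circ v\equiv v$. The definition of $F$ gives $F_c(a,v)-F_{c'}(a,v)\equiv-Q(v)$. Add the first copy of (8) at $(a,-v)$ to the second copy at $(a,v)$, and use (7). The result is

$$2\Lambda-Q(v)\equiv\|Z(a,-v)\|^2+\|Z'(a,v)\|^2+\sum_m\big(t_m^2+(t_m')^2\big)(1-\sigma_m)^2.$$

The right side is a sum of squares of polynomials of degree at most three in each copy. So is $Q(v)-\sum_m\|A_mv_m\|^2$. Multiplication by $\sigma_k^2$ keeps all degrees below ten. Hence, for every $k$,

$$\tilde{\mathbb E}\tilde{\mathbb E}'\Big[\sigma_k^2\sum_m\|A_mv_m\|^2\Big]\le2\Lambda p_k^2,\qquad p_k:=\tilde{\mathbb E}s_k=\tilde{\mathbb E}s_k^2. \tag{12}$$

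*Step 2: conditional means.* If $p_m=0$, Cauchy–Schwarz gives $\tilde{\mathbb E}[s_mg]=0$ for $\deg g\le5$. Such clients do not contribute to the expectation in (9), and we omit them. For the others, choose $w_m=\tilde{\mathbb E}[s_mc_m]/p_m$. Then $s_m(c_m-w_m)=\tilde{\mathbb E}'v_m/p_m$. Using $v_m\equiv\sigma_mv_m$, we obtain

$$\begin{aligned}\tilde{\mathbb E}\Big\|\sum_ms_mA_m(c_m-w_m)\Big\|^2&\le\tilde{\mathbb E}\tilde{\mathbb E}'\Big\|\sum_m\frac{\sigma_m}{p_m}A_mv_m\Big\|^2\\&\le\tilde{\mathbb E}\tilde{\mathbb E}'\Big[\sum_k\frac{\sigma_k^2}{p_k^2}\sum_m\|A_mv_m\|^2\Big]\le2\Lambda M.\end{aligned}$$

The first inequality is $\tilde{\mathbb E}\tilde{\mathbb E}'\|g-\tilde{\mathbb E}'g\|^2\ge0$ for $g=\sum_mA_mv_m/p_m$. The second follows from Lagrange's identity, which writes the difference as a sum of squares of polynomials of degree at most three in each copy. The third is (12).

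*Step 3: the regular set.* We now have $\phi(\hat w)\le3\Lambda M$. Evaluation at the solution from Lemma 4 belongs to $\mathcal K$, so $\|A_{\mathcal R}(\hat w-c^{\mathcal R})\|^2\le1848M\eta^2$. Inequality (10) completes the proof. □

## 5. LOWER BOUNDS

**Byzantine attacks.** In every construction, we assign features to all $M$ clients and let the Byzantine clients follow the protocol on their assigned features. The joint distribution of all outputs then does not depend on which candidate is regular.

**Theorem 3.** *Let $q\le\min\{\sqrt B,R-1\}$ be a prime power or $1$, and let $K=\min\{B+1,R\}$. Then*

$$\Gamma^{\rm obj}\ge\frac{q^2}{18},\qquad\Gamma^{\rm par}\ge q,\qquad\Gamma_0^{\rm obj}\ge\frac{(K-1)^2}6,\qquad\Gamma_0^{\rm par}\ge K.$$

*These bounds already hold for the squared loss with $\rho=1$, all labels equal to $1$, and 0/1 matrices $X_m$ of spectral norm at most $1$.*

*Proof.* Take a projective plane of order $q$, or a triangle if $q=1$. It has $N=q^2+q+1$ points and $N$ lines $\mathcal L_1,\dots,\mathcal L_N$. Every line has $q+1$ points, every point lies on $q+1$ lines, and distinct lines meet in exactly one point.

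Samples correspond to lines, and $N$ of the clients correspond to points. For each line $\mathcal L_k$ through $m$, client $m$ holds the indicator of sample $k$ as a feature, with weight $w_{m,k}$. All other clients are null. Since $B\ge q^2$, there are at least $R-q-1$ null clients. Let $S_n$ consist of $\mathcal L_n$ and $R-q-1$ of them.

The objective separates over samples. If $h\ge1$ clients of a set $U$ hold feature $k$, each has optimal weight $1/(h+1)$. Deviations $\Delta_m$ from this value contribute

$$\sum_m\Delta_m^2\ \text{ to }\mathcal E^{\rm par}_U,\qquad\frac12\Big(\sum_m\Delta_m\Big)^2+\frac12\sum_m\Delta_m^2\ \text{ to }\mathcal E^{\rm obj}_U. \tag{13}$$

*The dropout error.* In $S_n$, feature $n$ is shared by $q+1$ clients. Each of the other $q(q+1)$ features is private to one client. Take $c=w^{S_n}$ in (2). After any dropouts, the surviving private weights remain optimal. If $h\ge1$ holders of the shared feature survive, each deviates by $\Delta=\frac1{h+1}-\frac1{q+2}$ in absolute value.

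Put $\tau=\frac12-\frac1{q+2}$. Then $\frac12h(h+1)\Delta^2\le\frac12$. Also $\sqrt h\,\Delta\le\tau$, because $\sqrt h/(h+1)\le\frac12$. Therefore

$$D^{\rm obj}(S_n)\le\tfrac12,\qquad D^{\rm par}(S_n)\le\tau^2. \tag{14}$$

*The Byzantine error.* Give the protocol the relevant bound in (14). We may assume that its expected errors are finite. Let $\bar w$ be the average of $\mathbb E\hat w_{m,k}$ over all incident pairs $(m,k)$. Each such pair is shared in one of the sets $S_n$ and private in $q$ of them. By (13) and Jensen's inequality,

$$\frac1N\sum_n\mathbb E\,\mathcal E_{S_n}(\hat w)\ge\beta_1\Big(\bar w-\frac1{q+2}\Big)^2+\beta_2\Big(\bar w-\frac12\Big)^2\ge\frac{\beta_1\beta_2}{\beta_1+\beta_2}\,\tau^2,$$

where $\beta_2=q(q+1)$. For the parameter error, $\beta_1=q+1$, and the right side is $q\tau^2$. For the objective gap, $\beta_1=(q+1)(q+2)/2$, and the right side is

$$\frac{q^3(q+1)}{4(q+2)(3q+2)}\ge\frac{q^2}{36}.$$

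Dividing by the bounds in (14) proves the first two claims.

*No bound given.* Take one sample. Let $K$ clients hold the scalar feature $1$, and let the other $M-K\ge R-1$ clients be null. A candidate with exactly one non-null client has $D=0$. Any protocol with a finite ratio must therefore give each of the $K$ clients the weight $1/2$ almost surely.

Now consider a candidate containing all $K$ of them. The calculation above gives (14) with $\tau=\frac12-\frac1{K+1}$. By (13), its parameter error is at least $K\tau^2$, and its objective gap is at least

$$\tfrac12K(K+1)\tau^2=\frac{K(K-1)^2}{8(K+1)}\ge\frac{(K-1)^2}{12}.$$

This proves the last two claims. □

**Corollary 1.** *For all $R\ge2$ and $B\ge1$, with the squared loss for the objective gap and convex losses for the parameter error,*

$$\Gamma^{\rm obj}=\Theta(\min\{B,R^2\}),\qquad\Gamma_0^{\rm obj}=\Theta(\min\{B,R\}^2),$$

$$\Gamma^{\rm par}=\Theta(\min\{\sqrt B,R\}),\qquad\Gamma_0^{\rm par}=\Theta(\min\{B,R\}).$$

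*Proof.* Bertrand's postulate gives an admissible $q\ge\frac12\min\{\sqrt B,R-1\}$. Combine Theorems 1 and 3. □

**Remark 2** (VALUE OF COLLABORATION). Suppose $B\ge\alpha R$ for a fixed $\alpha>0$, and consider the objective gap. Applying Lemma 2 to singletons in the proof of Theorem 1(c) shows that isolated training has ratio $O(R^2)$. Without a bound on the dropout error, no protocol improves on this ratio by more than a constant factor. With a bound, the relaxed rule attains the optimal order $B$ for $B\le R^2$, and isolated training has the optimal order beyond that point.

The restriction on the loss cannot be weakened to smoothness and convexity.

**Proposition 1.** *For the convex $1$-smooth loss $\ell_n(z)=\frac12(z-y_n)_+^2$, both ratios for the objective gap are infinite for all $R\ge2$ and $B\ge1$.*

*Proof.* Let $\rho=1$ and $\kappa\ge2$. Take three clients with scalar weights $u,v_1,v_2$, and let the rest be null. Choose four samples with total loss

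$$\frac{\kappa^2}2\big[(2v_1-u-1)_+^2+(2v_2+u-1)_+^2\big]+2\kappa^4\big[(1-v_1)_+^2+(1-v_2)_+^2\big].$$

An absent client has its weight set to zero. We omit the constant $2\kappa^4$ contributed by an absent $v_i$. Since $(2v-1)_+^2\ge1-4(1-v)_+$, completing the square gives

$$\frac{\kappa^2}2(2v-1)_+^2+2\kappa^4(1-v)_+^2\ge\frac{\kappa^2-1}2. \tag{15}$$

Let the regular clients be those of $u$ and $v_1$, together with $R-2$ null clients. At $u=v_1=1$, the objective is $1$ if both survive, $1/2$ if only $u$ survives, and $(\kappa^2+1)/2$ if only $v_1$ survives. By nonnegativity and (15), $D^{\rm obj}\le1$. By (15) again, every output with $u\le0$ has gap at least $(\kappa^2-3)/2$.

The symmetric statement holds for the clients of $u$ and $v_2$ and outputs with $u\ge0$. One of the two candidates therefore has expected gap at least $(\kappa^2-3)/4$. Let $\kappa\to\infty$. □

## 6. CONCLUSION AND FUTURE WORK

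We determined, up to absolute constants, how much more Byzantine clients cost than dropouts in vertical FL. The results cover the objective gap of ridge regression and the parameter error under convex losses. The $O(B^2N)$ guarantee of [1] can be complemented by one proportional to the dropout error, but the factor must grow polynomially in $\min\{B,R\}$.

Our algorithms reveal the local Gram matrices to the server, which the dual subgradient method does not require. It remains open whether the optimal ratios can be reached with few rounds of $N$-dimensional messages, and whether the optimal objective ratio can be reached efficiently when $B=o(R)$.
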